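# Adaptation Limits for Linear Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well an affine function can be learned under the squared loss when the sub-Gaussian parameter $\rho$ of the covariates and the norm $L$ of the best slope are both unknown. For this setting, Balázs, György and Szepesvári bounded the excess risk of ridge regression at the rate $\sqrt{d/n}$. We show that no estimator with affine output can improve the exponent of $n$, even for $d=1$, and that the dimension can be removed: at any fixed confidence level, the optimal rate in their bound is $\sqrt{\ln(n)/n}$. A fast rate requires raising their factor $(1+\rho)^2$ to $(1+\rho)^6$. If $\rho$ and $L$ are known up to factors $\kappa$ and $\nu$, the cost of adaptation is governed by $\min\{\kappa^{4/3},\nu^2\}$. Our upper and lower bounds match up to universal constants.

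## 1 Introduction

This paper studies how far the excess risk bounds of Balázs et al. (2016, Section 3.2) can be improved. They consider ridge regression with a penalty chosen independently of the distribution. Let $\rho$ and $\sigma$ be the sub-Gaussian parameters of the covariates and the response, and let $L$ bound the slope of the best affine predictor. Up to logarithmic factors, they bound the excess risk with high probability by

$$\max\{L,\sigma\}^2(1+\rho)^2\sqrt{d/n}. \tag{1}$$

They obtain the rate $d/n$ when the covariance matrix is well conditioned, and also when $L$ is known and used as a constraint. One might therefore expect the square root in (1) to be a weakness of the analysis, or of ridge regression.

We prove that it is neither. The rate $n^{-1/2}$ is unavoidable for every estimator that returns an affine function, while the factor $\sqrt d$ is unnecessary (Theorem 1). We also find the optimal rate when $\rho$ and $L$ are partially known (Theorem 2). Both rates are attained by an approximate empirical risk minimizer with a data-dependent penalty (Theorem 3). Ridge regression with a fixed penalty can miss the second one by a power of $d$ (Theorem 4).

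The remainder of this section defines the problem and reviews earlier work. Section 2 states the optimal rates and Section 3 discusses the estimators. Sections 4 and 5 prove the lower and upper bounds.

### 1.1 Affine estimators and optimal rates

Let $(X,Y)\sim\mu$ take values in $\mathbb R^d\times\mathbb R$, and let $\Sigma$ be the covariance matrix of $X$. Let $f_*$ minimize $\mathbb E|Y-f(X)|^2$ over affine functions, with slope $a_*$ of the smallest Euclidean norm. Write $\|a\|_H^2\doteq a^\top Ha$. The *excess risk* of $f(x)=a^\top x+b$ is

$$\mathcal E_\mu(f)\doteq\mathbb E|Y-f(X)|^2-\mathbb E|Y-f_*(X)|^2=\|a-a_*\|_\Sigma^2+\big(b-\mathbb E[Y-a^\top X]\big)^2. \tag{2}$$

Using the Orlicz norm $\|W\|_{\Psi_2}\doteq\inf\{c>0:\mathbb Ee^{\|W\|^2/c^2}\le2\}$, define

$$\mathbb M(\rho,\sigma,L)\doteq\big\{\mu:\ \|X-\mathbb EX\|_{\Psi_2}\le\rho,\ \|Y-\mathbb EY\|_{\Psi_2}\le\sigma,\ \|a_*\|\le L\big\}.$$

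We call $\mu$ *realizable* if $\mathbb E[Y|X]=f_*(X)$.

Throughout, $\gamma\in(0,1/8]$ and $n\ge\ln(1/\gamma)$. An *estimator* is a possibly randomized map from $n$ independent observations to an affine function $f_n$. It may depend on $n$, $d$ and $\gamma$.

Fix a set $\mathcal P$ of triples $(\rho,\sigma,L)$ and a *prefactor* $\Phi:\mathcal P\to(0,\infty)$. An estimator *attains* the rate $\psi$ if

$$\mathbb P\{\mathcal E_\mu(f_n)>\psi\,\Phi(\rho,\sigma,L)\}\le\gamma\quad\text{for all }(\rho,\sigma,L)\in\mathcal P\text{ and }\mu\in\mathbb M(\rho,\sigma,L).$$

The *optimal rate* is the infimum of the attainable rates. The *optimal realizable rate* is defined in the same way, using only realizable $\mu$. Our results are expressed through

$$s\doteq\frac{\ln(1/\gamma)}n,\qquad \ell\doteq\ln\frac2s,\qquad \varepsilon\doteq s\ell,\qquad D\doteq\min\{d,\sqrt n\},\qquad \delta\doteq\frac Dn\ln\Big(1+\frac n{D^2}\Big).$$

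The inequality $\ln(1+x^2)\le x$ gives $\delta\le n^{-1/2}\le\sqrt\varepsilon<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

By (2) and Hoeffding's inequality for sub-Gaussian sums, the constant estimate $f_n\equiv\frac1n\sum_iY_i$ satisfies

$$\mathcal E_\mu(f_n)\lesssim\sigma^2\quad\text{with probability at least }1-\gamma. \tag{3}$$

### 1.2 Limitations of known bounds

For bounded distributions with known parameters, Shamir (2015) proved a lower bound of order $(d\sigma^2+L^2\rho^2)/n$ for large $n$. Vaškevičius and Zhivotovskiy (2023) showed that constrained least squares can be worse than this by a factor $\sqrt d$. Both bounds are of order $1/n$ for fixed $d$, so they leave room for a fast rate in (1).

Fast rates are indeed known for ridge regression with bounded covariates when the penalty is at least of order $\rho^2/n$ (Vaškevičius and Zhivotovskiy, 2023, Theorem 2.2; see Mourtada and Rosasco, 2022, for the realizable case). Choosing such a penalty requires information about $\rho$.

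The closest work on unknown parameters concerns stochastic convex optimization. Suppose that the Lipschitz constant and the distance to the optimum are known up to factors $\kappa$ and $\nu$. Carmon and Hinder (2024, Theorem 3) show that every method then loses a factor of order $\min\{\kappa,\nu\}\sqrt s$, until its guarantee becomes trivial. Attia and Koren (2024) and Khaled and Jin (2024) prove related impossibility results. We borrow from Carmon and Hinder both the formulation by parameter ranges and the device of hiding a parameter in a rare event.

The benchmark in these papers is an $n^{-1/2}$ rate scaled by a Lipschitz constant or by the gradient noise, and they do not determine the fast rates of least squares. The answers also differ. For fixed $\kappa$ and $\nu$, the loss in the bound of Carmon and Hinder disappears as $n$ grows, whereas ours persists.

The restriction to affine outputs matters. For bounded responses, nonlinear predictors have expected excess risk bounds free of $\rho$ and $L$ (Forster and Warmuth, 2002; Vaškevičius and Zhivotovskiy, 2023). Kreisler et al. (2026) use clipped outputs for a similar purpose in convex optimization.

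### 1.3 Highlights of the argument

An estimator with rate $\psi$ at scale $\rho=1$ must fit a noiseless line whose covariate has variance of order $\psi$. Now add covariates of size $\rho\sqrt\ell$ and total probability of order $s$, with zero response. The sample misses them with probability larger than $\gamma$. They multiply the variance by about $u=\varepsilon\rho^2/\psi$, and they also divide the best slope by $u$. The fitted slope is then $u$ times too large, which costs $\varepsilon u^2(L\rho)^2$. Solving $\psi=\varepsilon u^2$ gives $\psi=\varepsilon\rho^{4/3}$.

For the upper bound, we estimate the Orlicz norms of the part of the distribution that the sample reveals, and solve a penalized problem on that part. The unseen part contributes about $\varepsilon\rho^2$ times the squared norm of the fitted slope, so sampling noise must not be allowed to inflate this norm. We therefore choose the approximate minimizer with the smallest slope. This is a form of the discrepancy principle (Morozov, 1966). Lawrence et al. (2025) use norm regularization to a similar end for Lipschitz losses.

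## 2 Optimal excess risk rates

Our first result treats the prefactor of (1) with a general exponent.

**Theorem 1.** *Let $\mathcal P=(0,\infty)^3$ and $\Phi=\max\{L,\sigma\}^2(1+\rho)^q$. Up to universal constants, the optimal rate is*

$$1\quad\text{if }0\le q<2,\qquad\qquad \delta+\varepsilon^{2q/(q+6)}\quad\text{if }2\le q\le6.$$

*For $2\le q\le6$, the optimal realizable rate is of order $\delta+\varepsilon$.*

Since $\delta\le\sqrt\varepsilon$, the best possible replacement for $\sqrt{d/n}$ in (1) is, in every dimension,

$$\sqrt\varepsilon=\sqrt{\frac{\ln(1/\gamma)}n\,\ln\frac{2n}{\ln(1/\gamma)}}\ .$$

The exponent $q=2$ of Balázs et al. is the smallest one that allows a vanishing rate. A rate of $1/n$ up to logarithms first becomes possible at $q=6$. The last claim of the theorem shows that the slow rate is caused by misspecification.

The prefactor of Theorem 1 depends on the units of $X$. The next result uses the scale-invariant prefactor that Balázs et al. obtain for slope constrained least squares. The lower ends of the ranges can be moved anywhere by rescaling $X$ and $Y$.

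**Theorem 2.** *Let $\kappa,\nu\in[1,\infty]$, let $\mathcal P$ consist of the finite triples with $1\le\rho\le\kappa$, $\sigma>0$ and $1\le L\le\nu$, and let $\Phi=\max\{L\rho,\sigma\}^2$. Then:*

*(a) the optimal rate is of order $\min\big\{1,\ \delta+\varepsilon\min\{\kappa^{4/3},\nu^2\}\big\}$;*

*(b) if $\min\{\kappa^{2/3},\nu^2\}\le s^{-1/2}$, the optimal realizable rate is of order $\delta+\varepsilon\min\{\kappa^{2/3},\nu^2\}$.*

Thus knowing either $\rho$ or $L$ is as good as knowing both. If nothing is known about either, no estimator improves on the constant estimate (3) by more than a constant factor.

The case $\kappa=\nu=1$ shows that the logarithmic factors in the slope constrained bound of Balázs et al. (2016, Section 3.1) cannot all be removed. For $d\le\sqrt n$, the term $\frac dn\ln(1+n/d^2)$ is necessary.

By Markov's inequality, all the lower bounds, evaluated at $\gamma=1/8$, also apply to the expected excess risk.

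## 3 Linear least squares with unknown scale

### 3.1 Least squares with a data-dependent penalty

The estimator has three tuning parameters: $\lambda_0>0$, $\tau\ge\delta+\varepsilon$ and $\Lambda\in(0,\infty]$. Set $N\doteq\lfloor n/5\rfloor$ and $k\doteq\lceil24\ln(1/\gamma)\rceil$. If $k>N$, return the constant estimate. Otherwise, remove the unknown means by forming

$$(U_i,V_i)\doteq(X_{2i}-X_{2i-1},\,Y_{2i}-Y_{2i-1})/\sqrt2,\qquad i=1,\dots,2N.$$

For nonnegative numbers $z_{(1)}\ge\dots\ge z_{(N)}$, define their *threshold* and their *scale* by

$$r\doteq z_{(k)},\qquad\hat\zeta\doteq\max_{k\le j\le N}\frac{z_{(j)}}{\sqrt{\ln(4N/j)}}. \tag{4}$$

Let $(r_U,\hat\rho)$ and $(r_V,\hat\sigma)$ be these quantities for $(\|U_i\|)_{i\le N}$ and $(|V_i|)_{i\le N}$. As with the trimmed mean (e.g., Lugosi and Mendelson, 2021), the thresholds are applied to fresh data:

$$(U_i',V_i')\doteq(U_i,V_i)\,\mathbb I\{\|U_i\|\le r_U,\ |V_i|\le r_V\},\qquad N<i\le2N.$$

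With a universal constant $K\ge1$ specified in Section 5, put

$$\lambda\doteq\lambda_0+K\tau\hat\rho^2,\qquad\alpha\doteq K\tau\hat\sigma^2,\qquad\hat F(a)\doteq\frac1N\sum_{i=N+1}^{2N}|V_i'-a^\top U_i'|^2+\lambda\|a\|^2.$$

The slope of $f_n$ is the solution of the convex program

$$a_n\doteq\operatorname{argmin}\Big\{\|a\|:\ \|a\|\le\Lambda,\ \ \hat F(a)\le\min_{\|a'\|\le\Lambda}\hat F(a')+\alpha\Big\}.$$

Its intercept $b_n$ is a median of the averages of $Y_i-a_n^\top X_i$ over $k$ disjoint blocks, each containing $\lfloor N/k\rfloor$ unused observations.

**Theorem 3.** *Let $\mu\in\mathbb M(\rho,\sigma,L)$ with $L\le\Lambda$, and set $M\doteq\max\{L\rho,\sigma\}$. With probability at least $1-\gamma$,*

$$\mathcal E_\mu(f_n)\lesssim\lambda_0L^2+\tau M^2+\varepsilon\rho^2B^2,\qquad B\doteq\min\Big\{\Lambda,\ \frac\sigma{\sqrt{\lambda_0}},\ \frac{\varepsilon\rho M}{\lambda_0}\Big\}.$$

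*If $\mu$ is realizable, the bound also holds with $B=\varepsilon\sigma/\sqrt{\lambda_0\tau}$.*

The proof is given in Section 5. Here we derive the upper bounds of Section 2.

*Proof of the upper bounds in Theorem 1.* For $q<2$, use (3). For $2\le q\le6$, take $\lambda_0=\varepsilon^{2q/(q+6)}\ge\varepsilon$, $\tau=\delta+\varepsilon$ and $\Lambda=\infty$. Since $M\le\max\{L,\sigma\}(1+\rho)$, the first two terms of Theorem 3 are $O((\delta+\lambda_0)\Phi)$. For the third, bound a minimum by the geometric mean with weights $(6-q)/4$ and $(q-2)/4$:

$$\frac{\varepsilon\rho^2B^2}{\max\{L,\sigma\}^2}\le\min\Big\{\frac{\varepsilon(1+\rho)^2}{\lambda_0},\frac{\varepsilon^3(1+\rho)^6}{\lambda_0^2}\Big\}\le\frac{\varepsilon^{q/2}(1+\rho)^q}{\lambda_0^{(q+2)/4}}=\lambda_0(1+\rho)^q.$$

In the realizable case take $\lambda_0=\tau=\delta+\varepsilon$, which gives $B\le\sigma$. ∎

*Proof of the upper bounds in Theorem 2.* Here $L\le M$ and $\rho\le M$. The constant estimate attains the rate $O(1)$. Theorem 3 gives the following rates whenever they are finite.

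| $\lambda_0$ | $\tau$ | $\Lambda$ | Bound on $B$ | Rate |
|---|---|---|---|---|
| $\varepsilon$ | $\delta+\varepsilon$ | $\nu$ | $\nu$ | $\delta+\varepsilon\nu^2$ |
| $\varepsilon\kappa^{4/3}$ | $\delta+\varepsilon$ | $\infty$ | $\kappa^{-1/3}M$ | $\delta+\varepsilon\kappa^{4/3}$ |
| $\delta+\varepsilon\kappa^{2/3}$ | $\lambda_0$ | $\infty$ | $\kappa^{-2/3}\sigma$, if realizable | $\delta+\varepsilon\kappa^{2/3}$ |

Use the best applicable choice. ∎

### 3.2 Least squares with a fixed penalty

Ridge regression minimizes $\frac1n\sum_i|Y_i-a^\top X_i-b|^2+\lambda\|a\|^2$. No deterministic penalty attains the rate of Theorem 2, even if it depends on $\kappa$.

From here on, $S$ denotes a uniform random sign independent of everything else, and $e_j$ is the $j$th coordinate vector.

**Theorem 4.** *In the setting of Theorem 2, let $\kappa<\infty$ and $n\ge1000d$. If ridge regression with a deterministic $\lambda>0$ attains the rate $\psi$, then $\psi\gtrsim\min\{1,\ d^{1/3}\kappa^{4/3}/n\}$.*

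*Proof.* First let $(X,Y)=\sqrt{\lambda'}S(e_1,1)$ with $\lambda'\doteq\min\{\lambda,1/4\}$. This distribution lies in $\mathbb M(1,1,1)$ and has $a_*=e_1$. The sample variance is at most $\lambda$, so the fitted slope is at most $1/2$, and $\psi\ge\lambda'/4$. We may assume $\psi<1/16$, and then $\lambda\le4\psi$.

Next let $J$ be uniform on $\{1,\dots,d\}$ and $x\doteq5d/n$. Let $(X,Y)$ equal

- $\kappa S(xe_J,1)$ with probability $1/50$,
- $\kappa S(e_J,-1)$ with probability $d/(10n)$,
- zero otherwise.

Then $a_*=0$ and $\Sigma\succeq\frac{\kappa^2}{10n}I$, and the distribution lies in $\mathbb M(\kappa,\kappa,1)$.

Call coordinate $j$ *good* if it receives no observation of the second type and $N_j\ge n/(100d)$ observations of the first type. By the union and Chernoff bounds, this fails with probability at most $1/10+e^{-n/(400d)}\le1/5$. The expected number of nonzero observations is at most $n/25$. Two applications of Markov's inequality show that, with probability at least $2/5$, at least $d/2$ coordinates are good and at most $n/5$ observations are nonzero.

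On this event, comparing the ridge objective with its value at zero gives $\frac45b^2\le\frac15\kappa^2$, so $|b|\le\kappa/2$. A good coordinate has $N_jx\ge1/20$, and its normal equation gives

$$a_j=\frac{\sum_iX_{ij}(Y_i-b)}{\sum_iX_{ij}^2+n\lambda}\ge\frac{N_jx\kappa^2/2}{N_jx^2\kappa^2+n\lambda}\ge\Big(\frac{10d}n+\frac{160n\psi}{\kappa^2}\Big)^{-1}.$$

As $2/5>\gamma$, identity (2) yields $\psi\ge\frac d{20n}\big(\frac{10d}n+\frac{160n\psi}{\kappa^2}\big)^{-2}$. Hence $\psi\gtrsim n/d$ or $\psi^3\gtrsim d\kappa^4/n^3$. ∎

For example, take $\kappa=d^{3/4}$, $n\ge 1000d^{4/3}$ and fixed $\gamma$. The optimal rate is $O(d\ln(n)/n)$, while every fixed penalty has rate $\Omega(d^{4/3}/n)$.

## 4 Proof of the lower bounds

### 4.1 Unobserved covariates

In this subsection $p\doteq s/4$, so that $pe^\ell=1/2$ and $p\ell=\varepsilon/4$. All distributions are centered. The covariate lies on the first coordinate axis and is written as a scalar.

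**Lemma 5.** *Let $\mu_1=(1-p)\mu_0+p\pi$ for some distribution $\pi$, and let $v_j$ be the variance of $X$ under $\mu_j$. Suppose that the best slope is $\beta>0$ under $\mu_0$ and at most $\beta/4$ under $\mu_1$. Then every estimator satisfies*

$$\mathbb P_{\mu_0}\{\mathcal E_{\mu_0}(f_n)\ge v_0\beta^2/4\}>\gamma\qquad\text{or}\qquad\mathbb P_{\mu_1}\{\mathcal E_{\mu_1}(f_n)\ge v_1\beta^2/16\}>\gamma.$$

*Proof.* Suppose that the first inequality fails. By (2), the first coordinate of the fitted slope exceeds $\beta/2$ with probability at least $1-\gamma$ under $\mu_0$. As measures, $\mu_1^n\ge(1-p)^n\mu_0^n$, and $(1-p)^n\ge e^{-2pn}=\sqrt\gamma$. So the same event has probability at least $\sqrt\gamma(1-\gamma)>\gamma$ under $\mu_1$. On it the slope error is at least $\beta/4$. ∎

**Lemma 6.** *Let $\rho_0,\rho,\beta>0$ satisfy $u\doteq\varepsilon\rho^2/\rho_0^2\ge4$. Then there are $\mu_0\in\mathbb M(\rho_0,\beta\rho_0,\beta)$ and $\mu_1\in\mathbb M(\rho,\beta\rho_0,\beta/u)$ that satisfy the conditions of Lemma 5 with $v_0=\rho_0^2/4$ and $v_1\ge\varepsilon\rho^2/4$.*

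*Proof.* Let $\mu_0$ be the law of $(\rho_0S/2)(1,\beta)$, and let $\pi$ be the law of $(\rho\sqrt\ell S,0)$. The variance bounds are immediate. The best slope under $\mu_1$ is $(1-p)\beta v_0/v_1\in[0,\beta/u]$.

Since $\rho_0\le\rho$, we have $\mathbb E_{\mu_1}e^{X^2/\rho^2}\le e^{1/4}+pe^\ell\le2$. The other three Orlicz bounds follow from $e^{1/4}\le2$. ∎

The realizable case needs two kinds of rare observations. One cancels the conditional mean, and the other enlarges the variance.

**Lemma 7.** *Let $1\le w\le s^{-1/2}$, $\beta\doteq\sqrt w$ and $\rho\doteq w^{3/2}$. Then there are realizable $\mu_0\in\mathbb M(1,\beta,\beta)$ and $\mu_1\in\mathbb M(\rho,\rho,1)$ that satisfy the conditions of Lemma 5 with $v_0=\varepsilon w/16$ and $v_1\ge\varepsilon\rho^2/8$.*

*Proof.* Let $x\doteq\sqrt{\ell/2}$. Under $\mu_0$, let $(X,Y)=xS(1,\beta)$ with probability $wp/2$, and let it be zero otherwise. Let $\pi$ be the equal mixture of the laws of $xS(1,-(1-p)w\beta)$ and $(\rho\sqrt\ell S,0)$. Then $\mathbb E_{\mu_1}[Y|X]=0$, and the variances are as claimed.

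Under either distribution, $|X|=x$ has probability at most $wp$, and $wpe^{x^2}=w\sqrt{2s}/4\le1/2$. This proves the Orlicz bounds for $\mu_0$. Under $\mu_1$ we have $|Y|\le\rho x\,\mathbb I\{|X|=x\}$, so $\mathbb Ee^{Y^2/\rho^2}\le3/2$. Finally, $\mathbb Ee^{X^2/\rho^2}\le3/2+pe^\ell/2\le2$. ∎

### 4.2 The dimension term

The term $\delta$ comes from Assouad's method (e.g., Tsybakov, 2009, Chapter 2), applied to a design concentrated on a rare event.

**Lemma 8.** *For every estimator there is a realizable $\mu\in\mathbb M(1,1,1)$ such that $\mathbb P\{\mathcal E_\mu(f_n)\ge\delta/192\}\ge1/6$.*

*Proof.* Let $m\doteq\lfloor D\rfloor$, $p\doteq m^2/n$, $x^2\doteq\ln(1+1/p)$ and $\theta\doteq1/(4\sqrt m)$. For $\omega\in\{\pm1\}^m$, let $(X,Y)=xS(e_J,S')$ with probability $p$, and let it be zero otherwise. Here $J$ is uniform on $\{1,\dots,m\}$, and $S'$ is a sign with $\mathbb E[S'|J]=\theta\omega_J$. This distribution is realizable with $a_*=\theta\sum_j\omega_je_j$, which has norm $1/4$. Also $\mathbb Ee^{\|X\|^2}=\mathbb Ee^{Y^2}=2$.

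If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is

$$\frac{np}m\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac83m\theta^2=\frac16.$$

By Pinsker's inequality, their total variation distance is at most $1/3$.

Draw $\omega$ uniformly, and let $Q$ count the coordinates $j\le m$ in which the fitted slope does not have the sign $\omega_j$. Then $\mathbb EQ\ge m/3$. Since $Q\le m$, some $\omega$ has $\mathbb P\{Q\ge m/6\}\ge1/6$. On that event, (2) gives

$$\mathcal E_\mu(f_n)\ge\frac{px^2}m\theta^2Q\ge\frac{mx^2}{96n}\ge\frac\delta{192}.\qquad∎$$

### 4.3 Combining the bounds

Let $\psi$ be an attainable rate. Lemma 8 gives $\psi\gtrsim\delta$ in every case of Theorems 1 and 2. The remaining terms follow by checking the two alternatives of Lemma 5.

*Theorem 1 for $q<2$.* Use Lemma 6 with $\rho_0=\beta=1$ and large $\rho$. Either $2^q\psi\ge1/16$ or $(1+\rho)^q\psi\ge\varepsilon\rho^2/64$. The second inequality fails as $\rho\to\infty$, so $\psi\ge1/64$.

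*Theorem 1 for $2\le q\le6$.* Use Lemma 6 with

$$\beta=1,\qquad\rho_0=\varepsilon^{q/(q+6)}\le1,\qquad\rho^2=4\rho_0/\varepsilon\ge1,$$

so that $u=4/\rho_0$. The prefactors of $\mu_0$ and $\mu_1$ are at most $2^q$ and $\rho_0^2(2\rho)^q$. Hence

$$\psi\gtrsim\min\{\rho_0^2,\ \varepsilon\rho^{2-q}\rho_0^{-2}\}\asymp\min\{\rho_0^2,\ \varepsilon^{q/2}\rho_0^{-1-q/2}\}=\varepsilon^{2q/(q+6)}.$$

In the realizable case, Lemma 7 with $w=1$ gives $\psi\gtrsim\varepsilon$.

*Theorem 2(a).* Let $w\doteq\min\{\kappa^{4/3},\nu^2,1/\varepsilon\}\ge1$. Use Lemma 6 with $\beta=\sqrt w$, $\rho=w^{3/4}$ and $\rho_0^2=\varepsilon w/4$, so that $u=4\beta$. Then $\mu_0\in\mathbb M(1,\beta,\beta)$ and $\mu_1\in\mathbb M(\rho,\beta,1)$. Both triples belong to $\mathcal P$, and their prefactors are $\beta^2$ and $\rho^2$. Either alternative gives $\psi\ge\varepsilon w/64$.

*Theorem 2(b).* Use Lemma 7 with $w=\min\{\kappa^{2/3},\nu^2\}$. The triples again belong to $\mathcal P$ and have prefactors $\beta^2$ and $\rho^2$. Either alternative gives $\psi\ge\varepsilon w/128$. ∎

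The slow rate is not caused by unboundedness. Replacing $\rho\sqrt\ell$ by $\rho$ in Lemma 6 gives distributions that satisfy almost sure bounds in place of the Orlicz bounds. The lower bounds derived from that lemma then hold with $s$ in place of $\varepsilon$.

## 5 Proof of the upper bound

We now prove Theorem 3, using two lemmas from the appendix. If $k>N$, then $\tau\ge\varepsilon\gtrsim1$ and (3) suffices. So assume $k\le N$. Then $N\asymp n$, $k/N\asymp s$ and $\ln(4N/k)\le\ell$. Write

$$T\doteq\lambda_0L^2+\tau M^2+\varepsilon\rho^2B^2.$$

### 5.1 Truncation

Let $(U,V)$ be an independent copy of $(U_1,V_1)$, and let $\xi\doteq V-a_*^\top U$. Then $\mathbb EUU^\top=\Sigma$, $\mathbb E[\xi U]=0$ and $\mathbb EV^2\le\sigma^2$. The Orlicz norms of $U$, $V$ and $\xi$ are at most $\sqrt2\rho$, $\sqrt2\sigma$ and $2\sqrt2M$.

Define $A\doteq\{\|U\|\le r_U,\ |V|\le r_V\}$ and $(U',V')\doteq(U,V)\mathbb I_A$. Let $\eta\doteq\max\{\|U'\|/\hat\rho,\ |V'|/\hat\sigma\}$, with $0/0=0$.

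Apply Lemma 9 to $\|U\|$ and to $|V|$. With probability at least $1-\gamma/4$, the first $N$ differences are such that

$$\hat\rho^2\le2\rho^2,\quad\hat\sigma^2\le2\sigma^2,\quad\mathbb P(A^c)\lesssim s,\quad\eta^2\le\ell,\quad\mathbb P\{\eta^2>x\}\le32e^{-x}\ \text{ for }x\ge0. \tag{5}$$

From now on we condition on such values. In particular, $\lambda$ and $\alpha$ are fixed, and $\alpha+\lambda L^2\lesssim T$.

If a real variable $Z$ has $\|Z\|_{\Psi_2}\le\zeta$, integrating its tail gives

$$\mathbb E[Z^2\mathbb I_{A^c}]\le\ell\zeta^2\,\mathbb P(A^c)+2(1+\ell)e^{-\ell}\zeta^2\lesssim\varepsilon\zeta^2. \tag{6}$$

By the Cauchy–Schwarz inequality, the vector $z\doteq\mathbb E[\xi U\mathbb I_{A^c}]$ therefore satisfies

$$\|z\|\lesssim\varepsilon\rho M. \tag{7}$$

If $\mu$ is realizable, then $\mathbb E[V|U]=a_*^\top U$. Jensen's inequality gives $\|\xi\|_{\Psi_2}\lesssim\sigma$, and the event $\|U\|>r_U$ contributes nothing to $z$. Using $r_U\le\hat\rho\sqrt\ell$ and $\lambda\ge\hat\rho\sqrt{\lambda_0\tau}$, we get in this case

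$$\|z\|\le r_U\sqrt{\mathbb P(A^c)\,\mathbb E[\xi^2\mathbb I_{A^c}]}\lesssim\hat\rho\,\varepsilon\sigma,\qquad\frac{\|z\|}\lambda\lesssim\frac{\varepsilon\sigma}{\sqrt{\lambda_0\tau}}. \tag{8}$$

### 5.2 Approximation error

Let $F(a)\doteq\mathbb E|V'-a^\top U'|^2+\lambda\|a\|^2$ and $H\doteq\mathbb EU'U'^\top+\lambda I$. Let $a_\lambda$ minimize $F$ over $\|a\|\le\Lambda$, and put $\Delta\doteq a_*-a_\lambda$.

We have $\nabla F(a_*)=2(z+\lambda a_*)$. Since $a_*$ is feasible, $\nabla F(a_\lambda)^\top\Delta\ge0$. Thus

$$\lambda\|\Delta\|^2\le\|\Delta\|_H^2=\tfrac12\big(\nabla F(a_*)-\nabla F(a_\lambda)\big)^\top\Delta\le(\|z\|+\lambda L)\|\Delta\|. \tag{9}$$

This gives $\|\Delta\|\le L+\|z\|/\lambda$. We also have $\|a_\lambda\|\le\Lambda$ and $\lambda\|a_\lambda\|^2\le F(0)\le\sigma^2$. Together with (7) and (8), these show that, for either definition of $B$,

$$\|\Delta\|+\|a_\lambda\|\lesssim L+B. \tag{10}$$

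Now insert $\lambda L\|\Delta\|\le\frac12\lambda L^2+\frac12\|\Delta\|_H^2$ into (9). Because $\varepsilon\rho M(L+B)\lesssim\varepsilon M^2+\varepsilon\rho^2B^2$, we obtain

$$\|\Delta\|_H^2\le\lambda L^2+2\|z\|\|\Delta\|\lesssim T,\qquad\lambda\|a_\lambda\|^2\le2\lambda L^2+2\|\Delta\|_H^2\lesssim T. \tag{11}$$

### 5.3 Estimation error

Let $2\hat H$ be the Hessian of $\hat F$, and let $G\doteq\frac12\|\nabla(\hat F-F)(a_\lambda)\|_{H^{-1}}$. The vector $W\doteq H^{-1/2}U'$ satisfies $\mathbb EWW^\top\preceq I$ and $\|W\|^2\le\eta^2/(K\tau)$.

Apply Lemma 10 twice, with

$$Z=\sqrt{K\tau}\,W\qquad\text{and}\qquad Z=\frac{V'-a_\lambda^\top U'}{\hat\sigma+\hat\rho\|a_\lambda\|}.$$

Let $C_0\ge1$ be the constant of that lemma and choose $K\doteq8C_0$. With probability at least $1-\gamma/4$,

$$\|H^{-1/2}(\hat H-H)H^{-1/2}\|_F^2\le\frac18,\qquad G^2\le C_0\tau(\hat\sigma+\hat\rho\|a_\lambda\|)^2\le\frac{\alpha+\lambda\|a_\lambda\|^2}4,$$

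where $\|\cdot\|_F$ is the Frobenius norm. In particular, $\hat H\succeq H/2$.

Expand $\hat F$ at $a_\lambda$ and use the optimality of $a_\lambda$ for $F$. For every $\|a\|\le\Lambda$, with $h\doteq\|a-a_\lambda\|_H$, this gives

$$\hat F(a)-\hat F(a_\lambda)\ge\frac{h^2}2-2Gh\ge\max\Big\{-2G^2,\ \frac{h^2}4-4G^2\Big\}. \tag{12}$$

As $\hat F(a_n)\le\hat F(a_\lambda)+\alpha$, it follows from (11) and (12) that

$$\|a_n-a_\lambda\|_H^2\le8\alpha+4\lambda\|a_\lambda\|^2\lesssim T. \tag{13}$$

The choice of the smallest slope provides the further bound

$$\|a_n\|\le5\|a_\lambda\|. \tag{14}$$

To see this, first suppose $\lambda\|a_\lambda\|^2\le\alpha$. Then $2G^2\le\alpha$, so by (12) the vector $a_\lambda$ is feasible in the program defining $a_n$, and $\|a_n\|\le\|a_\lambda\|$. Otherwise, (13) gives $\|a_n-a_\lambda\|^2\le12\|a_\lambda\|^2$, which also implies (14).

By (6), $\Sigma\preceq H+C\varepsilon\rho^2I$ for a universal $C$. Combining (10), (11), (13) and (14), we get

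$$\|a_n-a_*\|_\Sigma^2\lesssim\|a_n-a_*\|_H^2+\varepsilon\rho^2(L+B)^2\lesssim T.$$

It remains to bound the error of the intercept. Given $a_n$, the variance $v$ of $Y-a_n^\top X$ is at most $\sigma^2+\|a_n-a_*\|_\Sigma^2$. By Chebyshev's inequality, each block average is within $2\sqrt{v/\lfloor N/k\rfloor}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median except with probability $e^{-k/8}\le\gamma/8$. The second term of (2) is then $O(sv)=O(T)$.

The failure probabilities sum to less than $\gamma$, which proves Theorem 3. ∎

## 6 Conclusion

The $n^{-1/2}$ rate that Balázs et al. (2016) obtained for a distribution-independent penalty is optimal, up to logarithmic factors, among all estimators with affine output. Its dependence on the dimension can be removed entirely. The obstruction is a rare group of covariates that enlarges the variance and shrinks the best slope at the same time.

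Two questions remain open. Our estimator uses the confidence level $\gamma$, and we do not know whether one estimator can attain these rates at all levels simultaneously. Also, Theorem 2(b) does not give the exact realizable rate when $\min\{\kappa^{2/3},\nu^2\}$ exceeds $s^{-1/2}$.

## A Auxiliary tools

The first lemma shows that the scale (4) does not exceed the Orlicz norm, and that it controls the tail below the threshold.

**Lemma 9.** *Let $Z,Z_1,\dots,Z_N\ge0$ be i.i.d. with $\|Z\|_{\Psi_2}\le\zeta$. Let $k=\lceil24\ln(1/\gamma)\rceil\le N$, and compute $r$ and $\hat\zeta$ from $Z_1,\dots,Z_N$ by (4). With probability at least $1-\gamma/8$,*

$$\hat\zeta\le\zeta,\qquad\mathbb P_Z\{Z>r\}\le\frac{2k}N,\qquad\mathbb P_Z\{\hat\zeta\sqrt x<Z\le r\}\le16e^{-x}\ \text{ for all }x\ge0.$$

*Proof.* Represent $Z_i=g(t_i)$ with $g$ nonincreasing and $t_i$ independent and uniform on $(0,1)$. The $j$th largest value $Z_{(j)}$ corresponds to the $j$th smallest value $t_{(j)}$, and

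$$\mathbb P_Z\{Z>Z_{(j)}\}\le t_{(j)}\le\mathbb P_Z\{Z\ge Z_{(j)}\}.$$

By the Chernoff bounds, $j/(2N)\le t_{(j)}\le2j/N$ for all $k\le j\le N$, except with probability at most $\sum_{j\ge k}2e^{-j/6}\le14\gamma^4\le\gamma/8$. Work on this event. The second claim is the case $j=k$. The first follows from $j/(2N)\le2e^{-Z_{(j)}^2/\zeta^2}$.

For the third claim, let $j\doteq\lceil4Ne^{-x}\rceil$.

- If $j\le k$, then $r\le\hat\zeta\sqrt x$, so the probability is zero.
- If $k<j\le N$, then $Z_{(j)}\le\hat\zeta\sqrt x$, so the probability is at most $2j/N\le16e^{-x}$.
- If $j>N$, then $16e^{-x}>1$. ∎

The second lemma uses a standard consequence of Bousquet's (2002) inequality (Boucheron et al., 2013, Theorem 12.5). Let $\Xi,\Xi_1,\dots,\Xi_N$ be i.i.d. in a Euclidean space, with $\|\Xi\|\le R$ and $\mathbb E\langle u,\Xi\rangle^2\le v$ for all unit vectors $u$. Then, with probability at least $1-e^{-t}$,

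$$\Big\|\frac1N\sum_{i=1}^N\Xi_i-\mathbb E\Xi\Big\|^2\lesssim\frac{\mathbb E\|\Xi\|^2}N+\frac{vt}N+\frac{R^2t^2}{N^2}. \tag{15}$$

**Lemma 10.** *Let $N=\lfloor n/5\rfloor\ge1$. Suppose that $\eta\ge0$ satisfies $\eta^2\le\ell$ and $\mathbb P\{\eta^2>x\}\le32e^{-x}$ for all $x\ge0$. Let $Z$ and $W\in\mathbb R^d$ be random vectors with*

$$\|Z\|\le\eta,\qquad\|W\|^2\le\frac{\eta^2}{\delta+\varepsilon},\qquad\mathbb EWW^\top\preceq I.$$

*Then there is a universal $C_0\ge1$ such that $N$ independent copies of $(Z,W)$ satisfy, with probability at least $1-\gamma/8$,*

$$\Big\|\frac1N\sum_{i=1}^NZ_iW_i^\top-\mathbb EZW^\top\Big\|_F^2\le C_0(\delta+\varepsilon).$$

*Proof.* Apply (15) to $\Xi=ZW^\top$ with $t=\ln(8/\gamma)$, so that $t/N\lesssim s$. For any matrix $P$ with $\|P\|_F=1$, we have $\mathbb E(Z^\top PW)^2\le\ell\,\mathbb E\|PW\|^2\le\ell$. So we may take $v=\ell$ and $R^2=\ell^2/\varepsilon$, and the last two terms of (15) are $O(\varepsilon)$.

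For the first term and any $y\ge0$,

$$\mathbb E\|\Xi\|_F^2\le y\,\mathbb E\|W\|^2+\frac{\mathbb E[\eta^4\mathbb I\{\eta^2>y\}]}\delta\lesssim yd+\frac{e^{-y/2}}\delta.$$

If $d\le\sqrt n$, take $y=2\ln(1+n/d^2)$. Then $yd=2n\delta$ and $e^{-y/2}\le d^2/n\lesssim n\delta^2$. If $d>\sqrt n$, take $y=0$ and use $n\delta^2=\ln^22$. In both cases $\mathbb E\|\Xi\|_F^2\lesssim n\delta$. ∎
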